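# Collateral leakage of compulsory password changes: what memory can buy

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who must *change* his password leaks something about the old one when a later one is exposed. Bordenabe, McIver, Morgan and Rabehaja use this as their opening example of collateral leakage. We determine how far the leak can be reduced by a user who keeps some secret memory.

A policy here is a time-homogeneous Markov chain with $S$ states, and the adversary sees every password from the $t$-th step on. If consecutive passwords must differ, we show that the collateral capacity is at least $5^{-t(S-1)}$ bits. Conversely, adding a counter to any irreducible aperiodic policy brings its capacity down to $2^{-\Omega(S)}$ at some fixed lag $t$, while altering its probabilities only slightly. The optimum is therefore $2^{-\Theta(S)}$, at every sufficiently large fixed lag, for every aperiodic finite-window rule that forbids keeping one password for ever. With ten passwords, lag 2 and one byte of memory, the leak can be kept below $2^{-132}$ bits.

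**Keywords:** quantitative information flow, hidden Markov models, finitely dependent colouring.

## 1 Introduction

A program that reveals something about its own secret also reveals something about any secret correlated with it. Bordenabe, McIver, Morgan and Rabehaja [3] call this *collateral leakage*. They model programs as hidden Markov models, and bound the leakage, for all correlations at once, by the min-capacity of the channel from initial states to observations.

Their motivating example has two users. Lax draws each new password uniformly, while Strict draws it uniformly from those that differ from his current one. An attack on Strict's new password says something about his old one, which may still protect another account.

The example does not tell us how much of this leak is due to the rule, and how much to Strict's way of obeying it. That is the question we answer here.

### 1.1 Must a user who changes his password betray the old ones?

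We let the user keep a secret state `X`, which holds his current password `c(X)` and some further memory. The attack is in Fig. 1.

```
repeat t times:  X :∈ M[X]               // Unobserved updates.
leak c(X)
repeat n times:  X :∈ M[X]; leak c(X)    // Every later password is exposed.
```

**Figure 1.** An attack at lag $t$. The assignment draws the next state from row `X` of a Markov matrix $M$. The length $n$ is arbitrary.

At lag 1 a leak is inevitable, since the adversary sees a value that the initial password was not. At lag 2 there is no such obvious reason. Still, Strict with ten passwords has capacity $\lg(10/9)\approx0.15$ bits at that lag.

The two extremes are known from probability theory, where a sequence with no two consecutive terms equal is a *proper colouring*. Holroyd and Liggett [8] constructed stationary proper colourings whose past is exactly independent of their future from lag 2 on. Schramm proved that no finite hidden Markov model achieves this, at any lag [8, Prop. 3]. So a finite memory always leaks something. We find out how much.

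### 1.2 Our contributions

1. Every $S$-state policy whose consecutive passwords differ has capacity at least $5^{-t(S-1)}$ at lag $t$, however many passwords it uses. In the steady state, this holds even for leakage about the old passwords alone (§3).
2. Every irreducible aperiodic policy can be approximated by $S$-state policies with capacity $2^{-\Omega(S)}$ at a fixed lag. The lag depends on the policy and the accuracy, but not on $S$ (§4.2).
3. These bounds classify all finite-window rules, including "do not reuse any of the last $k$ passwords". At large fixed lags the optimal capacity is zero, or $2^{-\Theta(S)}$, or at least one bit (§4.3).
4. For the rule of [3], an explicit policy attains $2^{-\Theta(S)}$ at lag 2 with ten passwords. With the three passwords used in [3], lag 6 suffices (§5).

Definitions are in §2. The appendices contain a glossary and all the proofs.

## 2 Policies, rules and collateral capacity

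Fix a set $\mathcal P$ of $q$ passwords.

**Definition 1.** A *policy* consists of a finite state space $\mathcal X$, a Markov matrix $M$ on $\mathcal X$, and a map $c:\mathcal X\to\mathcal P$. We write $X_0,X_1,\dots$ for its states and $c_i=c(X_i)$ for its passwords.

A *rule* is a set $R\subseteq\mathcal P^{k+1}$ of permitted windows, for some $k\ge1$. A policy *obeys* $R$ if, from every initial state, $(c_0,\dots,c_k)\in R$ with probability one. It is *strict* if it obeys the rule $c_0\ne c_1$.

The matrix $M$ is public and does not vary with time. Any clock that the policy consults is therefore part of its secret state. This restriction matters: with a public clock, a user could simply alternate between two pools of passwords.

The effective channel of Fig. 1, in the sense of [3, §3.2], takes $X_0$ to $(c_t,\dots,c_{t+n})$.

**Definition 2.** The *collateral capacity at lag* $t\ge1$ of a policy is

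$$
\Lambda_t=\sup_n\ \lg\sum_{y\in\mathcal P^{n+1}}\ \max_{x\in\mathcal X}\ \Pr\big[(c_t,\dots,c_{t+n})=y\mid X_0=x\big].
$$

This bounds the multiplicative $g$-leakage about any secret correlated with $X_0$, for every non-negative gain function $g$, and is the least such bound [1, 2, 3]. It does not increase with $t$.

Two rows of a channel at total variation distance $\epsilon$ already force a min-capacity of at least $\lg(1+\epsilon)$. Now take any state of a strict policy. Some next password $b$ has probability at least $1/(q-1)$ from that state, and it has probability zero from a state whose password is $b$. Hence

$$
\Lambda_1\ \ge\ \lg\frac q{q-1},\tag{1}
$$

whatever the size of the memory.

## 3 A lower bound for finite memory

### 3.1 Old passwords as collateral secrets

A lower bound on $\Lambda_t$ might reflect only a leak about the policy's memory, which need not matter to anyone. We therefore bound a smaller quantity.

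Run the policy in any stationary distribution, with time indexed by $\mathbb Z$. Let $\Lambda_t^{\rm old}$ be the supremum over $n$ of the min-capacity of the channel from $(c_{-n},\dots,c_0)$ to $(c_t,\dots,c_{t+n})$, restricted to inputs of positive probability. By the Markov property, its rows are mixtures of the rows in Definition 2. Thus $\Lambda_t^{\rm old}\le\Lambda_t$.

Let $\rho_t$ be the *maximal correlation* between $(c_i)_{i\le0}$ and $(c_i)_{i\ge t}$. This is the supremum of $\mathbb E[fg]$, where $f$ depends on the first sequence, $g$ on the second, and both have mean zero and variance at most one.

**Lemma 3** (proof in App. B). $\ \Lambda_t^{\rm old}\ge\lg(1+\rho_t^2)\ge\rho_t^2$.

### 3.2 How quickly can a strict policy forget?

The matrix of a strict policy has trace zero and an eigenvalue 1, so it has another non-zero eigenvalue. Schramm's theorem rests on a trace obstruction of this kind.

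Eigenvalues alone give no useful bound at a fixed lag, because the corresponding eigenvectors may be almost invisible in the passwords. We therefore weight the trace by the logarithm of their visibility. The next lemma shows that one step changes the weighted trace by at most a constant per dimension.

**Lemma 4** (proof in App. B). Let $G,F$ be real $d\times d$ matrices, with $G$ positive semidefinite and $\|F\|\le1$. Suppose that $G'=F^*GF$ satisfies $G'\preceq G$. Let $\varphi:[0,\infty)\to\mathbb R$ satisfy $|\varphi(a^2)-\varphi(b^2)|\le|\ln a-\ln b|$ for all $a,b>0$. Then

$$
\big|\operatorname{tr}\big((\varphi(G)-\varphi(G'))F\big)\big|\ \le\ 2d/\mathrm e .
$$

Applying it $t$ times gives the lower bound.

**Theorem 5** (proof in App. B). Let $(c_i)$ be a function of a stationary Markov chain with $S$ states, with $c_0\neq c_1$ almost surely. Then, for every $t\ge1$,

$$
\rho_t\ \ge\ \exp\big(-2t(S-1)/\mathrm e\big).
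$$

In particular, every strict policy with $S$ states has $\Lambda_t\ge\Lambda_t^{\rm old}\ge5^{-t(S-1)}$.

## 4 Attaining the exponential rate

### 4.1 From signed models to policies

Forgetting is easier to arrange if transition weights may be negative. We design such a model first, and then turn it into a policy.

**Definition 6.** A *signed model* has finite disjoint sets $\mathcal B$ of *labels* and $\mathcal G$ of *ghosts*, and a surjection $\ell:\mathcal G\to\mathcal B$, extended by $\ell(b)=b$. It also has a real matrix $T$ and a column vector $h$, indexed by $\mathcal B\cup\mathcal G$, such that $Th=h$ and $h_b=1$ for all $b\in\mathcal B$.

Let $\mathbf e_u$ be the unit row vector at index $u$, and let $D_b$ be the diagonal projection onto the indices with label $b$. For a row vector $v$, put

$$
P_v(b_0\cdots b_n)=vD_{b_0}TD_{b_1}\cdots TD_{b_n}h,
\qquad
\|v\|_*=\sup_n\sum_{y\in\mathcal B^{n+1}}|P_v(y)| .
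$$

Thus $\|v\|_*$ measures how visible $v$ is to an adversary who watches for ever.

Fix $\alpha>0$. Call the vectors $\mathbf e_{\ell(g)}\pm\alpha\mathbf e_g$, for $g\in\mathcal G$, the *generators*, and give them the label $\ell(g)$. They lie in the cone

$$
\mathcal C=\Big\{v:\ \alpha v_b\ge\sum_{g\in\mathcal G:\ \ell(g)=b}|v_g|\ \text{ for every }b\in\mathcal B\Big\}.
$$

**Lemma 7** (proof in App. C). Suppose that $\alpha|h_g|<1$ for every ghost $g$, and that $xT\in\mathcal C$ for every generator $x$. Put $v_x=x/(xh)$. Then there is a Markov chain on the $2|\mathcal G|$ generators whose labels from any time $t$ on, when it starts at $x$, have law $P_{v_xT^t}$.

Moreover, every ghost has $\|\mathbf e_g\|_*\le1/\alpha$, and

$$
\|\mathbf e_g\|_*\le\sum_u|T_{g,u}|\,\|\mathbf e_u\|_*\qquad\text{whenever }h_g=0.\tag{2}
$$

The resulting policy remembers just one ghost and one sign. Its number of states is therefore linear in the size of the signed model.

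### 4.2 Adding a counter to a policy

Let $K$ be the matrix of a policy with states $\mathcal B$ and password map $c$. Another policy $M$ is said to *$\eta$-track* $K$ if its password map is $c\circ\ell$ for some $\ell:\mathcal X\to\mathcal B$ such that

$$
(1-\eta)K_{\ell(x),b}\ \le\sum_{x':\ \ell(x')=b}M_{x,x'}\ \le\ (1+\eta)K_{\ell(x),b}\qquad\text{for all }x,b.
$$

Then $M$ obeys every rule that $K$ obeys, and each new password is nearly as unpredictable as under $K$.

**Theorem 8** (proof in App. C). Let $K$ be an irreducible aperiodic policy, and let $0<\eta<1$. There are a lag $t$ and a constant $\beta>0$ such that, for all sufficiently large $S$, some policy with at most $S$ states $\eta$-tracks $K$ and has $\Lambda_t\le2^{-\beta S}$.

The idea is as follows. Write $K=\Pi+N$, where every row of $\Pi$ is the stationary distribution. The chain remembers its start through the series $(I-zN)^{-1}$, and it would forget in finite time if that series were a polynomial.

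For $m\ge2$ and a variable $\xi$, the matrix

$$
W=\begin{pmatrix}1-\xi&-\xi^m\\ \xi^m&1+\xi+\dots+\xi^{2m-1}\end{pmatrix}
$$

has determinant 1, so its inverse is polynomial. Modulo $\xi^m$ it equals $\operatorname{diag}(1-\xi,(1-\xi)^{-1})$. Now form the $2L\times2L$ product of block-diagonal matrices

$$
U(\xi)=\big(W^{\oplus L}\big)\,\big(1\oplus W^{\oplus(L-1)}\oplus(1-\xi)\big),\tag{3}
$$

and regard its indices $0,\dots,2L-1$ as the levels of a counter.

Modulo $\xi^m$ the diagonal entries cancel in pairs, leaving $\operatorname{diag}(1-\xi,1,\dots,1)$. With $\xi=zN$, this describes the original chain at level 0, with corrections of the size of $N^m$. Yet $U^{-1}$ is polynomial except in its last row. The lasting memory of the start has been moved to the far end of the counter, where its effect on the passwords is exponentially small in $L$.

### 4.3 The optimum for every rule

The *graph* of a rule $R\subseteq\mathcal P^{k+1}$ has vertex set $\mathcal P^k$. Each permitted window gives an edge from its first $k$ entries to its last $k$. A loop in this graph means that some password may be kept for ever. Call $R$ *aperiodic* if, in some strongly connected component, the cycle lengths have greatest common divisor 1.

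Let $\Lambda^*_t(R,S)$ be the infimum of $\Lambda_t$ over policies that obey $R$ and have at most $S$ states. Our main result is the following.

**Theorem 9** (proof in App. C). Let $R$ be a rule.

1. If its graph has a loop, then $\Lambda^*_t(R,S)=0$.
2. If its graph has no loop and $R$ is aperiodic, then there is a $t_0$ such that, for each fixed $t\ge t_0$,
$$\Lambda^*_t(R,S)=2^{-\Theta(S)}\qquad\text{as }S\to\infty.$$
3. If $R$ is not aperiodic, then every policy obeying it has $\Lambda_t\ge1$ at every lag.

In the second case, reducing the leak to $\epsilon$ bits takes $\lg\lg(1/\epsilon)\pm O(1)$ bits of memory, where the constant depends on $R$ and $t$.

## 5 Example: ten passwords and one byte

Theorem 8 may need a long lag. For strict policies with ten passwords we can reach lag 2, which by (1) is the least possible.

Take $\mathcal P=\mathbb Z_5\times\{+1,-1\}$, and build a tree with edges coloured by $\mathbb Z_5$ as follows.

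- The root $o$ has five children $a\in\mathbb Z_5$. The *root edge* $\gamma_a$ from $o$ to $a$ has colour $a$.
- From each child $a$ hang four paths of $L$ edges, one for each non-zero $d\in\mathbb Z_5$. The $k$-th edge of that path has *height* $k$ and colour $a+kd$.

Edges of the same colour share no vertex. Send a unit flow $f$ from the root to the twenty leaves, with $f_\gamma=1/5$ on root edges and $f_\gamma=1/20$ on all others.

For an edge $\gamma$ with parent end $\gamma^-$ and child end $\gamma^+$, and a sign $\sigma$, put $\phi_{\gamma,\sigma}=\mathbf e_{\gamma^-}+\sigma\mathbf e_{\gamma^+}$. The signed model has an index for each pair $(\gamma,\sigma)$, labelled by the colour of $\gamma$ together with $\sigma$. The ten root-edge indices are the labels themselves, and the other $40L$ are ghosts. The weights are

$$
T_{(\gamma,\sigma),(\gamma',\sigma')}=\tfrac12f_{\gamma'}\,\langle\phi_{\gamma,\sigma},\phi_{\gamma',-\sigma'}\rangle.\tag{4}
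$$

The edge colouring makes the policy strict. Conservation of flow makes it forget in two steps, except at the leaves.

**Theorem 10** (proof in App. D). For every $L\ge1$ there is a strict policy on ten passwords, with $8L$ states for each password, such that

$$\Lambda_2\le2\cdot18^{-L}.$$

From every state, each next password has probability at most $1/5$.

One byte of memory besides the password allows $L=32$. That gives $\Lambda_2<2^{-132}$ bits, compared with Strict's $0.15$.

A standard colour reduction trades passwords for lag.

**Corollary 11** (proof in App. D). There are strict policies with $O(L)$ states and $\Lambda_t\le2\cdot18^{-L}$ for $(q,t)=(5,3)$, $(4,4)$ and $(3,6)$. In these cases, and for $(q,t)=(10,2)$, the optimum over strict policies with at most $S$ states is $2^{-\Theta(S)}$.

## 6 Related work; conclusions

The password example, the effective channel and its use to bound collateral leakage are from Bordenabe et al. [3], who build on the capacities of Alvim et al. [1, 2]. They compare two given policies and do not optimise over policies.

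The closest results concern finitely dependent colourings, which are those with $\rho_t=0$. Holroyd and Liggett [8] obtain lag 2 with four colours and lag 3 with three. They extend this to aperiodic local constraints, and point out its relevance to privacy. Holroyd, Hutchcroft and Levy [7] give such colourings as functions of countably infinite Markov chains with exponential return-time tails. These constructions need fewer colours or shorter lags than ours, but they are not finite-state.

For finite chains, Schramm's theorem [8, Prop. 3] shows that $\rho_t>0$. Theorem 5 follows his Hilbert-space approach and makes it quantitative. Theorems 8 and 10 show that its exponential dependence on $S$ is right. We know of no earlier determination of this rate.

Several of our tools are classical. Lemma 3 is the usual comparison of maximal correlation with Dobrushin's coefficient. Lemma 7 is an instance of the invariant-cone criterion of Dharmadhikari [5] and Heller [6]. The product (3) combines Whitehead's lemma with the Eilenberg swindle [11]. The cancellation in §5 is related to writing operators as sums of square-zero operators [10]. The colour reductions are from [4, 8, 9].

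**Prospects and future work.** We have found the order of the exponent at a fixed lag, but neither its constant nor its exact dependence on the lag. For strict policies with between three and nine passwords, we have also not determined the least lag at which $2^{-\Theta(S)}$ is attainable.

## A Summary of notation

| Notation | Meaning | Section |
|---|---|---|
| $\mathcal P$, $q$ | Passwords and their number | §2 |
| $\mathcal X$, $M$, $c$ | States, matrix and password map of a policy | §2 |
| $\Lambda_t$ | Collateral capacity at lag $t$ | §2 |
| $\Lambda_t^{\rm old}$, $\rho_t$ | Capacity and maximal correlation between old and exposed passwords | §3.1 |
| $\mathcal B$, $\mathcal G$, $\ell$, $T$, $h$ | Components of a signed model | §4.1 |
| $P_v$, $\lVert v\rVert_*$ | Signed law and visibility of a row vector | §4.1 |
| $\Lambda^*_t(R,S)$ | Optimal capacity under rule $R$ with $S$ states | §4.3 |

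## B Proofs for §3

### Proof for Lemma 3

Put $Z=(c_{-n},\dots,c_0)$, $Y=(c_t,\dots,c_{t+n})$ and $\epsilon=2^{\Lambda_t^{\rm old}}-1$. Any two rows of the channel from $Z$ to $Y$ are within total variation distance $\epsilon$.

Let $r$ be the maximal correlation of $Z$ and $Y$. If $r>0$, the singular value decomposition gives a non-constant function $\psi$ with

$$\mathbb E\big[\,\mathbb E[\psi(Z)\mid Y]\,\big|\,Z\big]=r^2\psi(Z).$$

Consider the oscillation, that is, the maximum minus the minimum. The inner expectation does not increase it, and the outer one multiplies it by at most $\epsilon$. Hence $r^2\le\epsilon$.

Functions of finitely many coordinates are dense in $L^2$, so $r\to\rho_t$ as $n\to\infty$. This proves the first inequality. The second holds because $\lg(1+s)\ge s$ on $[0,1]$. ∎

### Proof for Lemma 4

Choose orthonormal eigenbases $(u_i)$ of $G$ and $(v_j)$ of $G'$, with eigenvalues $a_i^2$ and $b_j^2$, where $a_i,b_j\ge0$. Put $f_{ij}=\langle u_i,Fv_j\rangle$ and $o_{ij}=\langle u_i,v_j\rangle$. Expanding each trace in its own eigenbasis gives

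$$
\operatorname{tr}\big((\varphi(G)-\varphi(G'))F\big)=\sum_{i,j}\big(\varphi(a_i^2)-\varphi(b_j^2)\big)f_{ij}o_{ij}.
$$

We have $\sum_{i,j}f_{ij}^2\le d$ and $\sum_{i,j}o_{ij}^2=d$. We also have

$$
\sum_ia_i^2f_{ij}^2=\langle Fv_j,GFv_j\rangle=b_j^2,
\qquad
\sum_jb_j^2o_{ij}^2=\langle u_i,G'u_i\rangle\le a_i^2.\tag{5}
$$

Terms with $a_i=b_j$ vanish. By (5), so do terms in which exactly one of $a_i,b_j$ is zero.

For the remaining terms, use $\ln s\le s/\mathrm e$. By Cauchy–Schwarz and the first part of (5), those with $a_i>b_j>0$ contribute at most

$$
\frac1{\mathrm e}\sum\frac{a_i|f_{ij}|}{b_j}\,|o_{ij}|\ \le\ \frac{\sqrt d\sqrt d}{\mathrm e}
$$

in absolute value. Likewise, by the second part of (5), those with $b_j>a_i>0$ contribute at most

$$
\frac1{\mathrm e}\sum|f_{ij}|\,\frac{b_j|o_{ij}|}{a_i}\ \le\ \frac d{\mathrm e}.\qquad∎
$$

### Proof for Theorem 5

**The operators.** Let $\mathcal H^-$ and $\mathcal H^+$ be the real $L^2$ spaces of functions of $(c_i)_{i\le0}$ and of $(c_i)_{i\ge0}$. Note that both involve $c_0$. Let $E^-$ and $E^+$ be the conditional expectations onto them.

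On $\mathcal H^+$ define $G=E^+E^-$. It is positive semidefinite, with $\langle f,Gf\rangle=\|E^-f\|^2$. By the Markov property, $E^-f=E^-\mathbb E[f\mid X_0]$ for $f\in\mathcal H^+$. So the range $V$ of $G$ has dimension at most $S$. Since $G1=1$, we can write $V=\mathbb R1\oplus V_0$, where $V_0$ consists of functions of mean zero, is $G$-invariant, and has dimension $d\le S-1$.

Let $\tau$ be the shift, $(\tau f)(c_0,c_1,\dots)=f(c_1,c_2,\dots)$. It is an isometry of $\mathcal H^+$ that fixes $1$ and preserves means. By stationarity,

$$
\|E^-\tau f\|=\big\|\mathbb E[f\mid(c_i)_{i\le-1}]\big\|\le\|E^-f\|.\tag{6}
$$

In particular, $\tau$ preserves $\ker G$.

Let $F:V_0\to V_0$ be $\tau$ followed by orthogonal projection onto $V_0$, so that $\|F\|\le1$. For $f\in V_0$, the difference $\tau f-Ff$ is orthogonal to both $V_0$ and $1$, and hence lies in $\ker G$. By induction, $\tau^kf-F^kf\in\ker G$ for all $k$.

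Let $G_0$ be the restriction of $G$ to $V_0$, and put $G_{k+1}=F^*G_kF$. It follows that

$$\langle f,G_kf\rangle=\|E^-\tau^kf\|^2\qquad(f\in V_0).$$

Thus $G_{k+1}\preceq G_k$ by (6), and $\|G_t\|\le\rho_t^2$.

**The weighted trace.** Multiplication by the indicator of $c_0=a$ commutes with $E^-$ and $E^+$, and hence with $G$. So $V$ has an orthonormal basis of eigenvectors of $G$, each supported on a single event $\{c_0=a\}$.

If $f$ is such a vector, then $\tau f$ is supported on $\{c_1=a\}$. Since $c_0\ne c_1$ almost surely, $\langle f,\tau f\rangle=0$. Therefore $\sum_f\langle\varphi(G)f,\tau f\rangle=0$ for every function $\varphi$, where the sum is over this basis.

That sum is a trace, so it has the same value in every orthonormal basis of $V$. Using $1$ together with a basis of $V_0$ gives

$$
\operatorname{tr}(\varphi(G_0)F)=-\varphi(1).\tag{7}
$$

**Conclusion.** If $\rho_t=1$ there is nothing to prove. Otherwise take $r$ with $\rho_t<r<1$, and put $\varphi(s)=\max(0,\ln(\sqrt s/r))$, with $\varphi(0)=0$. Then $\varphi(G_t)=0$. By (7) and Lemma 4,

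$$
\ln\frac1r=\Big|\sum_{k=0}^{t-1}\operatorname{tr}\big((\varphi(G_k)-\varphi(G_{k+1}))F\big)\Big|\le\frac{2t(S-1)}{\mathrm e}.
$$

Now let $r$ decrease to $\rho_t$. The bound on capacity follows from Lemma 3, since $4/\mathrm e<\ln5$. ∎

## C Proofs for §4

### Proof for Lemma 7

Every $v\in\mathcal C$ is a non-negative combination of generators. To see this, subtract $|v_g|/\alpha$ times the generator with the appropriate sign, for each ghost $g$. What remains is a non-negative combination of the vectors $\mathbf e_b$, and each of those is the average of two generators.

Since $xh>0$ for every generator $x$, we can therefore write $v_xT=\sum_{x'}M_{x,x'}v_{x'}$ with $M\ge0$. Multiplying by $h$ shows that the rows of $M$ sum to one.

Also, $v_xD_b$ equals $v_x$ if $x$ has label $b$, and is zero otherwise. Expanding $v_xT^tD_{b_0}T\cdots TD_{b_n}h$ from the left thus gives the probability that the chain $M$, started at $x$, shows the labels $b_0,\dots,b_n$ from time $t$ on.

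In particular $\|v_x\|_*=1$. The two generators of a ghost $g$ therefore have visibilities $1\pm\alpha h_g$. Their difference is $2\alpha\mathbf e_g$, so $\|\mathbf e_g\|_*\le1/\alpha$.

Finally, if $h_g=0$ then $P_{\mathbf e_g}$ vanishes on words of length one. On a longer word $by$, it equals $P_{\mathbf e_gT}(y)$ if $b=\ell(g)$, and is zero otherwise. This gives (2). ∎

### Proof for Theorem 8

**Step 1: parameters.** Let $\pi$ be the stationary distribution of $K$, and write $K=\Pi+N$ as in §4.2. Then $N\Pi=\Pi N=0$, the rows of $N$ sum to zero, and $N$ has spectral radius below 1.

Choose $\theta\in(1/2,1)$ with $\theta^3$ above that spectral radius. Since $K^j\to\Pi$, whose entries are positive, we can fix $m\ge2$ so large that

$$
K^j_{a,b}>0\quad\text{and}\quad|N^j_{a,b}|\le\theta^{3j}K^j_{a,b}\qquad\text{for all }j\ge m\text{ and }a,b\in\mathcal B,
$$

and also

$$\delta:=(2m+1)^2\theta^m\le\min(1-\theta,\ \eta/4).$$

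Note that $\delta<\theta$. Put $t=12m$. None of these choices depends on $L$.

Let $L\ge3$, and let $J$ be the $2L\times2L$ matrix whose only non-zero entry is $J_{0,0}=1$. The matrix (3) has degree below $4m$ and is congruent to $I-\xi J$ modulo $\xi^m$. So

$$U(\xi)=I-\xi J-\sum_{j=m}^{4m}\xi^jC_j$$

for some real matrices $C_j$.

Both factors in (3) are tridiagonal, so $(C_j)_{i,i'}=0$ when $|i-i'|>2$. In each row of either factor, the absolute values of all the coefficients sum to at most $2m+1$. Hence every row of every $C_j$ has absolute sum at most $(2m+1)^2$.

**Step 2: the signed model.** Every index has a label $b\in\mathcal B$ and a level $i\in\{0,\dots,2L-1\}$. There are two kinds:

- *resting* indices $(b,i)$;
- *moving* indices $(b,i;a,j,s)$, with an origin $a\in\mathcal B$, a duration $m\le j\le4m$ and an elapsed time $1\le s<j$.

We identify $(b,0)$ with the label $b$. All other indices are ghosts, and there are $O(L)$ of them.

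The weight in $T$ of a transition from label $b$ to label $b'$ is $K_{b,b'}$ times the multiplier in this table. Unlisted transitions have weight zero.

| From | To | Multiplier |
|---|---|---|
| $(b,0)$ | $(b',0)$ | $1$ |
| $(b,i)$ | $(b',i;b,j,1)$ | $\theta^j$ |
| $(b,i;a,j,s)$, with $s<j-1$ | $(b',i;a,j,s+1)$ | $\theta$ |
| $(b,i;a,j,j-1)$ | $(b',i')$ | $\theta^{2-2j}(C_j)_{i,i'}N^j_{a,b'}/K^j_{a,b'}$ |

We use two facts about these weights.

**(a)** Fix the source index and the target label. The absolute multipliers sum to at most $\delta$ in the second line, to $\theta$ in the third, and to at most $\delta$ in the fourth. This follows from Step 1.

**(b)** The moves of duration $j$ from $(a,i)$ to $(b,i')$ have total weight $(C_j)_{i,i'}N^j_{a,b}$. Indeed the powers of $\theta$ cancel, and summing over the intermediate labels gives a factor $K^j_{a,b}$.

On resting indices, set $h=1$ at level 0 and $h=0$ elsewhere. On moving indices, define $h$ by the equation $h=Th$, working backwards from $s=j-1$. That equation then also holds at resting indices, by (b) and because the rows of $N^j$ sum to zero. By (a), every ghost has $|h_g|\le\delta$. Moreover $h_g=0$ at levels 3 and above, since a move from there cannot end at level 0.

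**Step 3: the model gives a policy that tracks $K$.** Take $\alpha=1$. For a generator $x=\mathbf e_b\pm\mathbf e_g$, fact (a) gives

$$xTD_{b'}=K_{b,b'}(\mathbf e_{b'}+r),\qquad\|r\|_1\le\delta+\theta\le1,$$

where $r$ is supported on label $b'$. So $xT\in\mathcal C$, and Lemma 7 gives a policy with $|\mathcal X|=O(L)$ states.

From $x$, the next label is $b'$ with probability $K_{b,b'}(1+rh)/(1\pm h_g)$. The part of $r$ coming from $\mathbf e_b$ contributes at most $\delta^2$ to $|rh|$. The part coming from $\mathbf e_g$ contributes at most $\delta^2$, $\theta\delta$ or $\delta$, according to the line of the table that applies. So $|rh|\le2\delta$. As $\delta\le1/4$, the ratio $(1+rh)/(1\pm h_g)$ lies in $[1-4\delta,1+4\delta]$. The policy therefore $\eta$-tracks $K$.

**Step 4: after $t$ steps, differences remain only at the last two levels.** Let $R_n$ be the resting-to-resting block of $T^n$. Cut each path at its visits to resting indices. By (b), as formal power series,

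$$
\sum_nz^nR_n=\Big(I-zJ\otimes K-\sum_jz^jC_j\otimes N^j\Big)^{-1}=\big(U(zN)-zQ\big)^{-1},
$$

where $Q=J\otimes\Pi$.

We have $Q^2=Q$. Since $N\Pi=\Pi N=0$, we also have $U(zN)Q=QU(zN)=Q$. Multiplying out shows that the inverse above equals $U(zN)^{-1}+\frac z{1-z}Q$. Writing $U(\xi)^{-1}=\sum_n\xi^nY_n$, we obtain

$$R_n=Q+Y_n\otimes N^n\qquad(n\ge1).\tag{8}$$

Now $W^{-1}$ is a polynomial matrix of degree below $2m$, and

$$U^{-1}=\big(1\oplus(W^{-1})^{\oplus(L-1)}\oplus(1-\xi)^{-1}\big)\,(W^{-1})^{\oplus L}.$$

Every row but the last is thus polynomial of degree below $4m$, and the last row is supported on the last two columns. So for $n\ge4m$, the matrix $Y_n$ is zero outside those two columns.

Take two states $x,x'$ and put $w=v_x-v_{x'}$, so that $wh=0$. Every path first reaches a resting index at some time $s$ with $0\le s<4m$. Let $w_s$ be the vector of weights, starting from $w$, that first arrive at time $s$. By the definition of $h$, the level-0 entries of $\sum_sw_s$ add up to $wh=0$. Hence $\sum_sw_sQ=0$.

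For $n\ge8m$, the resting part of $wT^n$ is $\sum_sw_sR_{n-s}$. By (8), it is supported on levels $2L-2$ and $2L-1$. A path that is moving at time $t=12m$ left a resting index of the same level after time $8m$. Therefore the whole of $wT^t$ is supported on those two levels.

**Step 5: those levels are almost invisible.** Let $\mu_i$ be the largest $\|\mathbf e_g\|_*$ among ghosts at level $i$ or above. By Lemma 7, $\mu_i\le1$.

A ghost at level $i\ge3$ has $h_g=0$. Its row of $T$ has absolute sum at most $\theta$, and is supported on ghosts at level $i-2$ or above. So (2) gives $\mu_i\le\theta\mu_{i-2}$ for $i\ge3$, and hence $\mu_{2L-2}\le\theta^{L-2}$.

Every row of $T$ has absolute sum at most 2, and $\|w\|_1\le8$. By Step 4,

$$\|v_xT^t-v_{x'}T^t\|_*\le2^{t+3}\theta^{L-2}.$$

For any channel $C$ and any fixed input $x'$, we have $\sum_y\max_xC_{x,y}\le1+\sum_x\sum_y|C_{x,y}-C_{x',y}|$. Revealing passwords leaks no more than revealing labels, so

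$$2^{\Lambda_t}\le1+|\mathcal X|\,2^{t+3}\theta^{L-2}.$$

Here $|\mathcal X|\le\kappa L$ for a constant $\kappa$ that does not depend on $L$. Taking $L=\lfloor S/\kappa\rfloor$ proves the theorem. ∎

### Proof for Theorem 9

**Case 1.** The one-state policy that keeps a permitted password for ever has capacity zero.

**Case 2.** Let $K$ be the simple random walk along the edges of an aperiodic strongly connected component. Take as password the last entry of the current vertex. This policy obeys $R$, so Theorem 8 gives the upper bound at some lag $t_0$, and hence at every larger lag.

For the lower bound, take any policy with at most $S$ states that obeys $R$, and run it in a stationary distribution. Consecutive blocks $\tilde c_i=(c_{i-k+1},\dots,c_i)$ differ, because the graph has no loop. They are a function of the stationary chain $(c_{i-k+1},\dots,c_{i-1},X_i)$, which has at most $q^{k-1}S$ states. The maximal correlation of $\tilde c$ at lag $t+k-1$ is that of $c$ at lag $t$. By Theorem 5 and Lemma 3,

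$$\Lambda_t\ge5^{-(t+k-1)q^{k-1}S}.$$

**Case 3.** Run the policy in the stationary distribution of one recurrent class. Every block $\tilde c_i$ of positive probability then recurs almost surely. So these blocks lie in one strongly connected component, which has some period $p\ge2$.

The cyclic class of $\tilde c_i$ advances by one at each step. By stationarity, the class of $\tilde c_0$ is uniform on $\mathbb Z_p$. It is determined by the passwords up to time 0, and also by those from time $t$ on. Hence $\rho_t=1$, and Lemma 3 gives $\Lambda_t\ge1$. ∎

## D Proofs for §5

### Proof for Theorem 10

**The flow identity.** Equation (4) says that $T=\Phi\Psi$, where $\Phi$ has rows $\phi_{\gamma,\sigma}$ and $\Psi$ has columns $\frac12f_\gamma\phi_{\gamma,-\sigma}^{\top}$. In the opposite product, the cross terms cancel between the two signs:

$$
\Delta:=\Psi\Phi=\sum_\gamma f_\gamma\big(\mathbf e_{\gamma^-}^{\top}\mathbf e_{\gamma^-}-\mathbf e_{\gamma^+}^{\top}\mathbf e_{\gamma^+}\big).
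$$

So $\Delta$ is diagonal, and records the net outflow at each vertex. Its entries are $1$ at the root, $-1/20$ at each leaf, and zero elsewhere.

Put $h=\Phi\mathbf e_o^{\top}$. This is 1 on labels and 0 on ghosts, and $Th=\Phi\Delta\mathbf e_o^{\top}=h$.

**The cone condition.** Take $\alpha=1/2$. A generator $x$ with label $(a,\sigma)$ has

$$x\Phi=\phi_{\gamma_a,\sigma}\pm\tfrac12\phi_{\gamma,\sigma},$$

where $\gamma$ is a non-root edge of colour $a$. We examine the part of $xT$ with label $(a',\sigma')$.

If $a'=a$, only $\gamma_a$ and $\gamma$ receive weight, since edges of one colour are disjoint.

If $a'\ne a$, the first term gives weight $1/10$ to $\gamma_{a'}$, and weight $\pm1/40$ to the edge of colour $a'$ just below vertex $a$. The second term gives weight to the edges of colour $a'$ that meet $\gamma$, of which there are at most two. It gives $\pm1/80$ to a non-root edge and $\pm1/20$ to $\gamma_{a'}$.

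When $\gamma$ meets $\gamma_{a'}$, it is the first edge of a path hanging from $a'$. The next edge on that path, if there is one, has colour $a'+2d\ne a'$. So in that case $\gamma$ meets no other edge of colour $a'$.

This gives four cases.

| Case | Root-edge entry | Absolute sum of ghost entries |
|---|---|---|
| $a'=a$, $\sigma'=\sigma$ | $0$ | $0$ |
| $a'=a$, $\sigma'=-\sigma$ | $1/5$ | $1/40$ |
| $a'\ne a$, and $\gamma$ meets $\gamma_{a'}$ | $1/10\pm1/20$ | $1/40$ |
| $a'\ne a$, otherwise | $1/10$ | at most $1/20$ |

In each case the last column is at most half the middle one, so $xT\in\mathcal C$. Lemma 7 gives a policy with $80L$ states. Each colour occurs on four edges of each height, so there are $8L$ states for each password.

Since $xh=1$, the middle column is the probability that the next password is $(a',\sigma')$. The policy is therefore strict, and these probabilities are at most $1/5$.

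**Visibility of the ghosts.** Let $\mu_k$ be the largest $\|\mathbf e_g\|_*$ among ghosts of height $k$, and put $\mu_{L+1}=0$. By Lemma 7, $\mu_1\le2$.

A ghost $(\gamma,\sigma)$ of height $k\ge2$ has weight $1/20$ to $(\gamma,-\sigma)$. It has weight $\pm1/40$ to each of the two indices of each neighbouring edge, and no other transitions. By (2),

$$\mu_k\le(\mu_{k-1}+\mu_k+\mu_{k+1})/20\qquad(2\le k\le L).$$

If $\mu_{k+1}\le\mu_k$, this gives $\mu_k\le\mu_{k-1}/18$. Downward induction from $k=L$ shows that $\mu_L\le2\cdot18^{1-L}$.

**Leakage.** For every generator $x$, the vector $x\Phi$ is 1 at the root, and at most $1/2$ in absolute value at each leaf. Hence

$$xT^2=x\Phi\Delta\Psi=\mathbf e_o\Psi+r_x,$$

where $r_x$ is supported on the forty ghosts of height $L$. Each entry of $r_x$ has absolute value at most $\frac12\cdot\frac1{20}\cdot\frac1{40}=\frac1{1600}$.

The vector $\mathbf e_o\Psi$ does not depend on $x$. It is uniform on the ten labels, so it is an average of generators and defines a probability law. Therefore, for words $y$ of any fixed length,

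$$
\sum_y\max_xP_{xT^2}(y)\le1+\frac{40}{1600}\,\mu_L\le1+0.9\cdot18^{-L}.
$$

Taking logarithms gives $\Lambda_2\le(0.9/\ln2)\,18^{-L}\le2\cdot18^{-L}$. ∎

### Proof for Corollary 11

Assign to the ten passwords the ten two-element subsets $A(\cdot)$ of $\{1,\dots,5\}$, and put

$$c_i'=\min\big(A(c_i)\setminus A(c_{i-1})\big).$$

Then $c'_i\in A(c_i)$ while $c'_{i+1}\notin A(c_i)$, so consecutive values differ. Repeating this with five of the two-element subsets of $\{1,\dots,4\}$ gives a sequence $c''$ on four passwords.

To reach three passwords, let $c'''_i=c''_{i-1}$ unless that value is 4. In that case, let $c'''_i$ be the least element of $\{1,2,3\}\setminus\{c''_{i-2},c''_i\}$. Again consecutive values differ.

The three new sequences depend on $c_i$ and on its previous one, two and four values respectively. Store those values in the state, allowing only histories in which consecutive passwords differ. This multiplies the number of states by at most $9^4$.

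The new passwords from times 3, 4 and 6 on, respectively, are functions of $(c_i)_{i\ge2}$. The law of that sequence depends only on the original initial state. Post-processing cannot increase min-capacity, so the bound of Theorem 10 carries over. Theorem 5 supplies the matching lower bounds. ∎
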